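\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Tube}{Tube}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Near-linear size of semi-discrete transport partitions with random targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of a semi-discrete transport problem is a partition described by real shifts. In the worst case it has far more faces than regions. This paper shows that if the $n$ target points are drawn independently from bounded densities, then with high probability the number of faces is at most $n$ times a power of $\log n$. The bound holds for all shifts at once, and hence for every source and every choice of masses. It applies in every dimension to the Euclidean distance, to its square, and to large classes of norms and smooth costs. Among the $p$-norms with $1<p<\infty$ in three or more dimensions, it holds without restriction if and only if $p=2$.
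\end{abstract}

\maketitle

\section{Introduction}
Semi-discrete optimal transport moves a continuous distribution on a region $A\subseteq\R^d$ onto $n$ points. The solution is described by $n$ real shifts, which cut $A$ into one region for each point. Walsh~\cite{Walsh} asked when these regions form a true partition, and found that they do for the $p$-norm costs with $1<p<\infty$. A numerical method must also build the partition, usually once per iteration~\cite{KMT,Levy}, so its running time depends on the number of faces. Even for the squared Euclidean cost that number can be of order $n^{\lceil d/2\rceil}$, although computed examples are typically of about linear size.

The classical average-case theorems do not explain this, because they need the shifts to be independent of the points. Optimal shifts solve a global system of equations, and each of them depends on every point.

This paper removes the difficulty by bounding all shifts simultaneously. For random targets, the number of faces is $O(n\log^{\lceil d/2\rceil-1}n)$ for the squared Euclidean cost, $O(n\log^d n)$ for general nondegenerate costs, and $O(n\log^{d+2}n)$ for the Euclidean distance and other uniformly curved norms. No regularity theory is used, and nothing is assumed about the source or the masses. The paper also gives an example showing that, for $d\ge3$ and every $p\in(1,\infty)$ other than $2$, the $p$-norm can produce polynomially more faces.

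\section{Background}
\subsection{Semi-discrete transport and its shifts}
Let $d\ge2$, let $A\subseteq\R^d$ be compact and convex, and let $Y\subseteq\R^d$ be compact. Let $c$ be a continuous cost on $A\times Y$. The semi-discrete problem is to transport an absolutely continuous probability measure $\mu$ on $A$ to given masses $\nu_i$ at distinct points $y_1,\dots,y_n\in Y$, at least total cost. The following description is that of~\cite{RU,Walsh}.

\begin{definition}[Shifts and regions]
For a vector of \emph{shifts} $a\in\R^n$, let
\[
F(x):=\max_{1\le i\le n}\{a_i-c(x,y_i)\},\qquad
A_i:=\{x\in A\mid F(x)=a_i-c(x,y_i)\}.
\]
\end{definition}

By Kantorovich duality, there are shifts for which every optimal plan sends to $y_i$ only points of $A_i$. Conversely, if the regions overlap in a $\mu$-null set, they give the unique solution for the masses $\nu_i=\mu(A_i)$. For a $p$-norm with $1<p<\infty$ the overlaps are always null: away from the line through $y_i$ and $y_j$, the function $c(\cdot,y_i)-c(\cdot,y_j)$ is $C^1$ with nonzero gradient. Thus a statement about all shifts covers all sources and all masses, including the equal masses $1/n$. It also covers every iterate of an algorithm.

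\subsection{Formalizing the size of a partition}
\begin{definition}[Labels, faces and size]
The \emph{label} of $x\in A$ is $I(x):=\{i\mid x\in A_i\}$. The set of all points with a given label is a \emph{face}. The number of distinct labels is written $\size(a)$.
\end{definition}

For the squared Euclidean cost, these are the usual convex faces of a power diagram. For other costs a face may be disconnected, and it is counted once.

\begin{definition}[Random targets]
Let $\kappa\ge1$. The targets are \emph{$\kappa$-random} if they are independent points of $Y$ and each has a density bounded by $\kappa$. The densities may differ, and may vanish on parts of $Y$.
\end{definition}

Below, $|\cdot|$ is the Euclidean norm and $\B(x,r)$ is a closed Euclidean ball.

\begin{definition}[Regular costs]
The cost $c$ is \emph{regular} if $\nabla_xc$ is bounded, is Lipschitz in $x$ uniformly in $y$, and satisfies
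\begin{equation}\label{e:regular}
\vol\{y\in Y\mid \nabla_xc(x,y)\in E\}\le C\vol E
\end{equation}
for some constant $C$, all $x\in A$, and all Borel sets $E$.
\end{definition}

By the inverse function theorem and compactness, $c$ is regular whenever it is $C^2$ near $A\times Y$ with $\det D^2_{xy}c\ne0$. Neither the twist condition nor the Ma--Trudinger--Wang condition is required, so the regions may be disconnected~\cite{Loeper}. A norm cost violates \eqref{e:regular}, since its gradient lies on the dual unit sphere. Norms are therefore treated separately.

\begin{definition}[Round norms]
A norm $\|\cdot\|$ is \emph{round} if $J:=\nabla\frac12\|\cdot\|^2$ exists and there are $0<\alpha\le\beta$ such that
\begin{equation}\label{e:round}
\alpha|z|^2\le\|w+z\|^2-\|w\|^2-2J(w)\cdot z\le\beta|z|^2
\qquad\forall\,w,z\in\R^d.
\end{equation}
The associated cost is $c(x,y)=\|x-y\|$.
\end{definition}

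Every norm whose unit sphere is $C^2$ with positive curvature is round. Finally, a cost is called \emph{tame} if it is the restriction of a function definable in an o-minimal expansion of the real field. Semialgebraic costs are tame, and so are all $p$-norms~\cite{Wilkie}. Only one consequence is used: any $k$ members of a fixed definable family of subsets of $\R^m$ have $O(k^m)$ membership patterns~\cite{Basu}.

\subsection{Known bounds on size}
For the squared Euclidean cost, the worst-case size is $\Theta(n^{\lceil d/2\rceil})$~\cite{Aurenhammer}. For semialgebraic costs, Sharir's theorem on lower envelopes gives $O(n^{d+\epsilon})$~\cite{Sharir}.

Dwyer~\cite{Dwyer} proved that the Voronoi diagram of uniform random points in a ball has expected size $O(n)$. This is the case $a=0$. Near-linear bounds for multiplicatively weighted diagrams are known when the weights are random~\cite{HR}, or are fixed before the points are drawn~\cite{BFGLR}. Erickson~\cite{Erickson} bounded three-dimensional Delaunay triangulations in terms of the spread of the points. Brass~\cite{Brass} constructed sets in general position in $\R^3$ all of whose triangulations have $O(n^{5/3})$ simplices. No near-linear bound for unrestricted shifts appears to have been known when $d\ge3$, even for the squared Euclidean cost.

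Three earlier ideas are used below. The selection argument in Theorem~\ref{t:cover} adapts the economic cap covering of Ewald, Larman and Rogers~\cite{ELR} and of B\'ar\'any and Larman~\cite{BL}. Counting faces by enclosing them in sets that hold few random points is the collector method of~\cite{DGGT}. The estimate \eqref{e:direction} on the directions of transport rays follows Caffarelli, Feldman and McCann~\cite{CFM}.

\section{Mathematical support}
Section~\ref{s:example} shows that random targets alone do not force a small partition. Section~\ref{s:main} states the main theorem and proves it for regular costs. Section~\ref{s:norms} proves it for round norms, and Section~\ref{s:count} derives the bounds on size.

The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants never depend on $n$, $\kappa$, the targets, or the shifts.

\subsection{Large partitions with $p$-norms when $p\ne2$}\label{s:example}
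When $p\neq2$, a region that points along a coordinate hyperplane has an elongated cross-section. The example makes two families of such regions meet crosswise.

\begin{theorem}\label{t:lower}
Let $d\ge3$, let $c$ be the $p$-norm with $p\in(1,\infty)$ and $p\ne2$, and let the targets be independent and uniform in $A=Y=[-1,1]^d$. With probability tending to one, there are shifts for which every region has positive volume and
\[
\size(a)\gtrsim\Big(\frac n{\log n}\Big)^{1+\vartheta},
\qquad \vartheta:=\frac{|p-2|}{2+p(d-2)}.
\]
\end{theorem}
\begin{proof}
Let $e_1=(0,1,1,1,\dots,1)$ and $e_2=(1,0,-1,1,\dots,1)$. For $k=1,2$, put
\[
\omega_k:=(d-1)^{-1/p}e_k,\qquad \xi_k:=(d-1)^{1/p-1}e_k,\qquad D_k(z):=\|z\|_p-\xi_k\cdot z.
\]
Then $D_k\ge0$, with equality only on the ray through $\omega_k$. For small $h>0$, define
\begin{align*}
Z_1(h)&:=\{z\mid |z_1|\le h^{1/p},\ |z_j-z_2|\le h^{1/2}\text{ for }j\ge3\},\\
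Z_2(h)&:=\{z\mid |z_2|\le h^{1/p},\ |z_3+z_1|\le h^{1/2},\ |z_j-z_1|\le h^{1/2}\text{ for }j\ge4\}.
\end{align*}
If $\|z\|_p=1$, then $D_k(z)$ is the sum over the coordinates of the first-order Taylor remainders of $|t|^p/p$ at the coordinates of $\omega_k$. Such a remainder equals $|z_j|^p/p$ at the zero coordinate, and is comparable to $|z_j-\omega_{k,j}|^2$ at the others. By homogeneity, for $z\in A-Y$,
\begin{equation}\label{e:Dlower}
D_k(z)\le h\quad\Longrightarrow\quad z\in Z_k(Ch).
\end{equation}
Conversely, fix a small $r>0$. Near $\omega_k/2$ the norm is a smooth function of $|z_k|^p$ and the other coordinates, so $D_k\lesssim h$ on $Z_k(h)\cap\B(\omega_k/2,2r)$. This set contains a parallelepiped of volume $\gtrsim h^{1/p+(d-2)/2}$.

Choose $a_i:=-\min\{\xi_1\cdot y_i,\ \xi_2\cdot y_i\}$, and say that $y_i$ has \emph{type} $k$ if $\xi_k$ attains the minimum. Then $-F=\min\{\phi_1,\phi_2\}$, where
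\[
\phi_k(x):=\xi_k\cdot x+\min_{y_i\text{ of type }k}D_k(x-y_i).
\]
Almost surely $D_k(y_i-y_j)>0$ for all $i\ne j$ and both $k$. Hence $I(y_i)=\{i\}$, and every region has positive volume.

If $r$ is small, the ball $\B(-\omega_k/2,3r)$ lies in $Y$ and consists of points of type $k$. Define $h$ by $h^{1/p+(d-2)/2}=C_0\log n/n$, with $C_0$ large. By the $\epsilon$-net theorem~\cite{HW}, with probability tending to one every parallelepiped in $Y$ of volume at least $C\log n/n$ contains a target. Therefore
\[
0\le\phi_k(x)-\xi_k\cdot x\lesssim h\qquad\text{for }|x|\le r.
\]

Let $H:=(\xi_1-\xi_2)^\perp=\{z\mid z_1=z_2+2z_3\}$. For each $q\in H\cap\B(0,r/2)$, the intermediate value theorem gives a point $x(q)$ within distance $Ch$ of $q$ at which $\phi_1=\phi_2$. Its label contains targets of both types, and those of type $k$ satisfy $D_k(x(q)-y_i)\lesssim h$. If $x(q)$ and $x(\bar q)$ have the same label, \eqref{e:Dlower} gives
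\[
q-\bar q\in H\cap Z_1(Ch)\cap Z_2(Ch).
\]
Let $z$ belong to this set, and consider two cases.
\begin{description}
\item[$p<2$] Here $|z_1|,|z_2|\lesssim h^{1/p}$ and $|z_j|\lesssim h^{1/2}$ for $j\ge4$. These coordinates parametrize $H$, so the set has $(d-1)$-dimensional measure $\lesssim h^{2/p+(d-3)/2}$.
\item[$p>2$] On $H$ one has $4z_3=(z_3+z_1)+(z_3-z_2)$. Thus every coordinate of $z$ is $O(h^{1/2})$, and the measure is $\lesssim h^{(d-1)/2}$.
\end{description}
In both cases the measure is $\lesssim(\log n/n)^{1+\vartheta}$. One translate of the set for each label covers $H\cap\B(0,r/2)$, and the bound follows.
\end{proof}

\subsection{Near-linear partitions for all shifts}\label{s:main}
From now on the targets are $\kappa$-random, $n\ge3$, and
\[
N:=\kappa n,\qquad v:=\frac{\log N}{N}.
\]

\begin{theorem}[Main theorem]\label{t:main}
Let $c$ be a regular cost or a round norm, and let $\lambda\ge1$. There is a constant $C=C(c,A,Y,\lambda)$ with the following property. Put $K:=CN/\log N$ for a regular cost, and $K:=CN\log N$ for a round norm. Then, with probability at least $1-N^{-\lambda}$, for every $a\in\R^n$ there are at most $K$ subsets of $\{1,\dots,n\}$ such that
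\begin{enumerate}
\item each subset has at most $C\log N$ elements, and
\item every label, with at most $K$ exceptions, is contained in one of the subsets.
\end{enumerate}
\end{theorem}

Randomness enters only once. Define a \emph{test family} to be a collection of at most $N^{C}$ Borel sets, chosen without reference to the targets or the shifts, each of which meets $Y$ in volume at most $Cv$. The number of targets in one such set is a sum of independent indicators with mean at most $C\log N$. It is at least $k$ with probability at most $(eC\log N/k)^k$. By a union bound, with probability at least $1-N^{-\lambda}$ every member of the family holds $O(\log N)$ targets. It therefore suffices to prove the following deterministic assertion.

\medskip
\begin{center}
\fbox{\parbox{5in}{There is a test family such that, for all targets and all shifts, one can select at most $K$ of its members so that every label, with at most $K$ exceptions, has all its targets in one selected member.}}
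\end{center}
\medskip

This is done in three steps:
\begin{enumerate}
\item The subgradients of any semiconvex function can be grouped into $O(1/v)$ ellipsoids of volume $O(v)$. [Theorem~\ref{t:cover}]
\item For a regular cost, each ellipsoid corresponds to a set of targets of volume $O(v)$.
\item For a norm, the same argument applies in dimension $d+1$, after each bundle of nearly parallel transport rays is rescaled. [Section~\ref{s:norms}]
\end{enumerate}

\begin{theorem}[Covering theorem]\label{t:cover}
Let $m\ge1$, $M\ge1$ and $0<\tau\le1$. Suppose one has finitely many distinct points $x_k\in\B(0,M)\subseteq\R^m$, numbers $u_k$, and nonempty finite sets $P_k\subseteq\B(0,M)$, such that
\begin{equation}\label{e:semiconvex}
u_l\ge u_k+g\cdot(x_l-x_k)-M|x_l-x_k|^2\qquad\forall\,k,l,\quad\forall\,g\in P_k.
\end{equation}
Then all but at most $C/\tau$ of the indices can be divided into at most $C/\tau$ groups with the following property. Each group has a point $x_*$ and an ellipsoid $E$, with $\vol E\le C\tau$ and least semi-axis $\delta$, such that
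\[
P_k\subseteq E\quad\text{and}\quad|x_k-x_*|\le\delta\qquad\text{for every $k$ in the group.}
\]
The pairs $(x_*,E)$ can be taken from a list of at most $(C/\tau)^C$ pairs that depends only on $m$, $M$ and $\tau$. The constant $C$ depends only on $m$ and $M$.
\end{theorem}
\begin{proof}
Put $\tilde u_k:=u_k+(M+1)|x_k|^2$ and $\tilde P_k:=P_k+2(M+1)x_k$, and define
\[
U(x):=\max_k\max_{w\in\tilde P_k}\big\{\tilde u_k+w\cdot(x-x_k)+|x-x_k|^2\big\}.
\]
By \eqref{e:semiconvex}, $U(x_k)=\tilde u_k$, so $\tilde P_k\subseteq\partial U(x_k)$. Since $U-|x|^2$ is convex, the Legendre transform $U^*$ is finite and has a $\frac12$-Lipschitz gradient. Let
\[
G_k(w):=U^*(w)+U(x_k)-w\cdot x_k.
\]
Each $G_k$ is convex and nonnegative, and vanishes on $\tilde P_k$. Any two of them differ by an affine function. Fix $w_k\in\tilde P_k$. The strong convexity of $U$ and the smoothness of $U^*$ give
\begin{equation}\label{e:twosided}
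|\nabla U^*(w)-x_k|^2\le G_k(w)\le\tfrac14|w-w_k|^2.
\end{equation}

Fix $r_0$ with $\vol\B(0,r_0)>1$. Let $\Omega$ be a ball, depending only on $m$ and $M$, that contains the $r_0$-neighborhood of every $\tilde P_k$. Put $S_k(h):=\{w\in\Omega\mid G_k(w)\le h\}$. By convexity,
\begin{equation}\label{e:dilate}
S_k(th)\subseteq w_k+t\,(S_k(h)-w_k)\qquad\text{for }t\ge1.
\end{equation}
The sets $S_k(0)$ are disjoint by \eqref{e:twosided}. Hence at most $\vol\Omega/\tau$ of them have volume at least $\tau$, and those indices are discarded.

For a remaining index, $\vol S_k(h)$ is right-continuous in $h\ge0$, and is continuous for $h>0$ by \eqref{e:dilate}. So there is $h_k>0$ for which $S_k:=S_k(h_k)$ has volume exactly $\tau$. By \eqref{e:twosided} and the choice of $r_0$, one has $2\sqrt{h_k}<r_0$ and
\begin{equation}\label{e:fat}
\B(w_k,2\sqrt{h_k})\subseteq S_k.
\end{equation}

Let $b_k$ be the centroid of $S_k$, and call $\frac12(S_k+b_k)$ the \emph{core} of $k$. Go through the indices in order of decreasing $h_k$. Make an index a \emph{leader} if its core misses the cores of all earlier leaders. There are at most $2^m\vol\Omega/\tau$ leaders. Assign each index $k$ to a leader $l$ such that $h_l\ge h_k$ and the two cores share a point $w$. By \eqref{e:twosided},
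\begin{equation}\label{e:close}
|x_k-x_l|\le2\sqrt{h_l}.
\end{equation}

The affine function $f:=G_l-G_k+h_k$ satisfies $f\ge G_l\ge0$ on $S_k$, and $f(w)\le2h_l$. Since $w$ is in the core of $k$, $f(b_k)\le2f(w)$. By Minkowski's centroid inequality, a nonnegative affine function on a convex body in $\R^m$ is at most $m+1$ times its value at the centroid. Thus $G_l\le4(m+1)h_l$ on $S_k$, and so
\[
\tilde P_k\subseteq D:=S_l\big(4(m+1)h_l\big).
\]
By \eqref{e:dilate}, $\vol D\asymp\tau$. By John's theorem, $D$ lies in an ellipsoid $E_0$ of volume $\asymp\tau$ and bounded diameter. Its least semi-axis is at least $2\sqrt{h_l}$, by \eqref{e:fat}. Dilate $E_0$ about its center by the factor $2M+3$, translate it by $-2(M+1)x_l$, and call the result $E$. By \eqref{e:close}, the pair $(x_l,E)$ has the required properties.

It remains to produce the list. Write $E=b+\mathsf M\B(0,1)$, with $\mathsf M$ symmetric and positive definite. The entries of $x_l$, $b$ and $\mathsf M$ are bounded. Since $\vol E\ge\tau$, one has $\delta\gtrsim\tau$. Round $x_l$, $b$ and $3\mathsf M$ to a fixed grid of mesh $\asymp\tau$, fine enough that each moves by at most $\delta/4$ in Euclidean or operator norm. The resulting ellipsoid contains $E$, lies in $b+4\mathsf M\B(0,1)$, and has least semi-axis at least $2\delta$. The rounded pair therefore has the same properties, and there are at most $(C/\tau)^C$ such pairs.
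\end{proof}

The heights $h_k$ may range over arbitrarily many orders of magnitude without affecting the count. This is why no restriction on the shifts is needed.

\begin{proof}[Proof of Theorem~\ref{t:main} for regular costs]
For each label $I$, choose a point $x_I$ with that label. Put
\[
u_I:=F(x_I),\qquad P_I:=\{-\nabla_xc(x_I,y_i)\mid i\in I\}.
\]
For $i\in I$, one has $F\ge a_i-c(\cdot,y_i)$, with equality at $x_I$. Since $A$ is convex, Taylor's formula gives \eqref{e:semiconvex} with a fixed $M$. Apply Theorem~\ref{t:cover} with $m=d$ and $\tau=v$.

For each pair $(x_*,E)$ on the list, fix a point $x_0\in A\cap\B(x_*,\delta)$ if there is one, and form the set
\[
\{y\in Y\mid-\nabla_xc(x_0,y)\in E+\B(0,C\delta)\}.
\]
Because $\nabla_xc$ is Lipschitz in $x$, this set contains the targets of every label in a group with that pair. Because $\delta$ is the least semi-axis of $E$, \eqref{e:regular} shows that its volume is $O(v)$. These sets form a test family. The numbers of groups and of exceptional labels are $O(1/v)=O(N/\log N)$.
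\end{proof}

\subsection{Near-linear partitions with round norms}\label{s:norms}
Let $\|\cdot\|$ be round. By convex duality, the dual norm $\|\cdot\|_*$ is round, with $J^{-1}$ in place of $J$. The map $J$ is bi-Lipschitz, $J(tw)=tJ(w)$ for real $t$, $\|J(w)\|_*=\|w\|$, and $J(w)\cdot w=\|w\|^2$. Unit vectors are taken with respect to $\|\cdot\|$. For two of them, \eqref{e:round} gives
\begin{equation}\label{e:unit}
1-J(\omega)\cdot\bar\omega\asymp|\omega-\bar\omega|^2,\qquad
\|\omega+\bar\omega\|^2\le4-\alpha|\omega-\bar\omega|^2.
\end{equation}
The next inequality takes the place of Taylor's formula. It does not deteriorate near a target.

\begin{theorem}\label{t:key}
If $|t|\le\|z\|$ and $\big|\|w\|+t\big|\le\|w+z\|$, then
\[
\|w\|\,t-J(w)\cdot z\le C\big(\|z\|^2-t^2\big).
\]
\end{theorem}
\begin{proof}
Write $w=\rho\omega$ with $\rho=\|w\|$. Let $\sigma:=J(\omega)\cdot z$ and $Q:=\|z\|^2-t^2\ge0$. The claim is that $\rho(t-\sigma)\lesssim Q$, so assume $\rho>0$ and $t>\sigma$. Apply \eqref{e:round} at $(\rho+\sigma)\omega$ and at $\sigma\omega$, with increment $z-\sigma\omega$:
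\[
(\rho+t)^2\le(\rho+\sigma)^2+\beta|z-\sigma\omega|^2,\qquad
\alpha|z-\sigma\omega|^2\le Q+t^2-\sigma^2.
\]
With $\gamma:=\beta/\alpha\ge1$, these give
\[
2\rho(t-\sigma)\le\gamma Q+(\gamma-1)(t+\sigma)(t-\sigma).
\]
If $t\le\rho/(2\gamma)$, the last term is at most $\rho(t-\sigma)$, and the claim follows.

Otherwise, $r:=\rho/(2\gamma)$ is less than both $\rho$ and $\|z\|$. Let $\bar\omega:=z/\|z\|$ and $\theta:=|\omega-\bar\omega|$. By the triangle inequality and \eqref{e:unit},
\[
\rho+t\le\|w+z\|\le(\rho-r)+(\|z\|-r)+r\|\omega+\bar\omega\|\le\rho+\|z\|-\tfrac14\alpha r\theta^2.
\]
Hence $Q\ge\|z\|(\|z\|-t)\gtrsim\rho\|z\|\theta^2$. Also $t-\sigma\le\|z\|-\sigma\lesssim\|z\|\theta^2$ by \eqref{e:unit}, and the claim follows again.
\end{proof}

Now fix a unit vector $\omega_0$ and lengths $0<L\lesssim R$. Put $\xi_0:=J(\omega_0)$ and $V:=\xi_0^\perp$. For a vector $z$, let $z':=z-(\xi_0\cdot z)\omega_0\in V$. For a dual vector $\eta$, let $\eta^V$ be its orthogonal projection on $V$. Then $|z'|\asymp\dist(z,\R\omega_0)$ and $|\eta^V|=\dist(\eta,\R\xi_0)$. Applying \eqref{e:round} on the line $\R\omega_0$, and its dual form on $\R\xi_0$, gives
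\begin{equation}\label{e:axis}
\|z\|^2-(\xi_0\cdot z)^2\asymp|z'|^2,\qquad
\|\eta\|_*^2-(\eta\cdot\omega_0)^2\asymp|\eta^V|^2.
\end{equation}
Let $\Tube(\delta):=\{z\mid|\xi_0\cdot z|\le\delta R,\ |z'|\le\delta L\}$, which has volume $\asymp\delta^dRL^{d-1}$. Identify $\R\times V\times\R$ with $\R^{d+1}$ by a fixed isometry, and define
\[
\Theta(\eta,r):=\Big(\frac{R(r-\eta\cdot\omega_0)}{L^2},\ -\frac{\eta^V}{L},\ \frac rR\Big),\qquad
g(w):=\Theta\big(J(w),\|w\|\big).
\]
The map $\Theta$ is linear and invertible. So $g$ takes its values on the boundary of the convex cone $\mathcal C:=\Theta\{(\eta,r)\mid\|\eta\|_*\le r\}$.

\begin{theorem}\label{t:volume}
Let $E\subseteq\R^{d+1}$ be an ellipsoid with least semi-axis $\delta$. Suppose $E$ contains $0$ and a vector $T$ with $|T|\le C_0$ and $\B(T,c_0)\subseteq\mathcal C$. Then
\[
\vol\big(g^{-1}(E)+\Tube(\delta)\big)\lesssim RL^{d-1}\vol E,
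\]
where the constant may depend on $c_0$ and $C_0$.
\end{theorem}
\begin{proof}
The first step is to show that
\begin{equation}\label{e:inverse}
|g(w)-g(\bar w)|\le\delta\quad\Longrightarrow\quad w-\bar w\in\Tube(C\delta).
\end{equation}
Write $w=\rho\omega$ and $\bar w=\bar\rho\bar\omega$ with $\omega,\bar\omega$ unit vectors, and assume $r:=\rho-\bar\rho\ge0$. Put $\xi:=J(\omega)$, $\bar\xi:=J(\bar\omega)$, and
\[
\eta:=J(w)-J(\bar w)=r\xi+\bar\rho(\xi-\bar\xi).
\]
The hypothesis gives $r\le\delta R$, $|\eta^V|\le\delta L$, and $|r-\eta\cdot\omega_0|\le\delta L^2/R$. Hence $|w-\bar w|\lesssim|\eta|\lesssim\delta R$. By \eqref{e:axis}, also $\|\eta\|_*^2-r^2\lesssim\delta^2L^2$. On the other hand, $\omega\cdot(\xi-\bar\xi)\ge0$, so the dual form of \eqref{e:round} at $r\xi$ gives
\[
\|\eta\|_*^2-r^2\gtrsim\bar\rho^2|\xi-\bar\xi|^2.
\]
Thus $\bar\rho|\xi-\bar\xi|\lesssim\delta L$, and then $r|\xi^V|\lesssim\delta L$. The map $J^{-1}$ is Lipschitz and sends $\R\xi_0$ to $\R\omega_0$. It follows that $\bar\rho|\omega-\bar\omega|\lesssim\delta L$ and $r|\omega'|\lesssim\delta L$. Since $w-\bar w=r\omega+\bar\rho(\omega-\bar\omega)$, this proves \eqref{e:inverse}.

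Next, let $g_1,\dots,g_k$ be a maximal $\delta$-separated subset of $E\cap g(\R^d)$. For a small constant $c_1$, the sets $g_j+[0,1]T+\B(0,c_1\delta)$ are disjoint. Indeed, if two of them meet, then after ordering the pair one has $g_j=g_i+sT+b$ with $s\ge0$ and $|b|\le2c_1\delta$. If $sc_0>2c_1\delta$, then $sT+b$ is interior to $\mathcal C$, and so is $g_j$, which is false. Otherwise $|g_j-g_i|\le2c_1\delta(1+C_0/c_0)<\delta$, which is also false.

Each of these sets has volume $\gtrsim\delta^d$, because $|T|\ge c_0$. All of them lie in $E+E+\B(0,\delta)$, which is contained in a translate of $3E$. Therefore $k\lesssim\delta^{-d}\vol E$. By \eqref{e:inverse}, $k$ translates of $\Tube(C\delta)$ cover $g^{-1}(E)+\Tube(\delta)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} for round norms]
Let $\phi:=-F$, defined on all of $\R^d$. It is $1$-Lipschitz for $\|\cdot\|$, and $\phi(y_i)\le-a_i$. Hence
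\begin{equation}\label{e:ray}
\phi(x)-\phi(y_i)=\|x-y_i\|\qquad\text{whenever }i\in I(x),
\end{equation}
and $\phi$ increases at unit rate along the segment from $y_i$ to $x$.

For each label $I$, choose a point $x=x_I$ with that label. For $i\in I$, write $x-y_i=\rho_i\omega_i$, with $\rho_i\ge0$ and $\omega_i$ a unit vector. Let $\rho\omega$ be the longest of these vectors, and call the corresponding segment the \emph{spine} of $I$. Define the \emph{width} $\ell\ge0$ of $I$ by
\[
\ell^2:=\rho\max_{i\in I}\rho_i|\omega_i-\omega|^2.
\]

\smallskip\noindent\emph{Step 1: classes.}
Cover $A$ by $O(1/v)$ fixed balls of radius $v^{1/d}$. Enlarged by a constant factor, they have volume $O(v)$ and account for all labels with $\rho\le v^{1/d}$. Put them in the test family.

For any other label, let $R$ be the power of two with $R\le\rho<2R$. Let $L$ be the least power of two with $L\ge\ell$ and $RL^{d-1}\ge v$. Then $v\lesssim L\lesssim R\lesssim1$, so there are $O(\log^2N)$ classes $(R,L)$. It suffices to handle one class with $O(1/v)$ test sets and $O(1/v)$ exceptions.

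\smallskip\noindent\emph{Step 2: bundles.}
Let $q$ and $\bar q$ lie in the middle thirds of two spines of the class, with directions $\omega$ and $\bar\omega$. Put $t:=R/3$ and $e:=q-\bar q$. Then
\begin{align*}
4t&=\big[\phi(q+t\omega)-\phi(\bar q-t\bar\omega)\big]+\big[\phi(\bar q+t\bar\omega)-\phi(q-t\omega)\big]\\
&\le\|t(\omega+\bar\omega)+e\|+\|t(\omega+\bar\omega)-e\|.
\end{align*}
Squaring and using \eqref{e:round} gives $4t^2\le t^2\|\omega+\bar\omega\|^2+\beta|e|^2$. By \eqref{e:unit},
\begin{equation}\label{e:direction}
|\omega-\bar\omega|\lesssim|e|/R.
\end{equation}
Also $t-\|t\bar\omega-e\|\le\phi(q)-\phi(\bar q)\le\|t\bar\omega+e\|-t$. By \eqref{e:round} and the inequality $s\le(s^2+t^2)/(2t)$,
\begin{equation}\label{e:value}
|\phi(q)-\phi(\bar q)-J(\bar\omega)\cdot e|\lesssim|e|^2/R.
\end{equation}

Choose a maximal family of spines whose middle thirds are at mutual distance greater than $2L$. The $L$-neighborhoods of these middle thirds are disjoint and lie in a bounded set. So the family has $O(1/(RL^{d-1}))$ members. Assign each label to a member whose middle third is within $2L$ of its own.

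Let $\epsilon\le1/8$ be a small constant, to be chosen in Step~4, and fix a maximal $(\epsilon L/R)$-separated set of unit vectors. Subdivide the labels assigned to each member according to the vector $\omega_0$ of that set which is nearest to $\omega$. By \eqref{e:direction}, this makes a bounded number of parts. Call them \emph{bundles}. There are $O(1/(RL^{d-1}))$ bundles in the class.

For each bundle, let $o\in L\mathbb Z^d$ be a nearest lattice point to the midpoint of the chosen spine. Let $b$ be the value of $\phi(z)-\xi_0\cdot z$ at that midpoint. This function varies by $O(L^2/R)$ along the chosen spine and along each spine of the bundle, by \eqref{e:unit} and \eqref{e:direction}. Together with \eqref{e:value}, this shows that every label of the bundle satisfies
\begin{equation}\label{e:bundle}
|\omega-\omega_0|\le\frac{\epsilon L}R,\qquad x_I-o\in\Tube(C),\qquad
|\phi(x_I)-\xi_0\cdot x_I-b|\lesssim\frac{L^2}R.
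\end{equation}
Since $\ell\le L$, every $i\in I$ satisfies
\begin{equation}\label{e:spread}
\rho_i<2R,\qquad\rho_i|\omega_i-\omega_0|^2\lesssim L^2/R,\qquad\rho_i|\omega_i-\omega_0|\lesssim L.
\end{equation}
The constants in \eqref{e:bundle} and \eqref{e:spread} do not depend on $\epsilon$. The data $(R,L,\omega_0,o)$ range over a fixed list of at most $N^C$ items.

\smallskip\noindent\emph{Step 3: applying the covering theorem.}
By \eqref{e:bundle} and \eqref{e:spread}, all targets of a bundle lie in $o+\Tube(C)$. If $R(L/2)^{d-1}<v$, this tube has volume $O(v)$. Put all such tubes in the test family; one for each bundle handles the class. So assume $R(L/2)^{d-1}\ge v$. By the minimality of $L$, every label of the class then has $\ell>L/2$.

For each label of a given bundle, put
\[
X_I:=\Big(\frac{\xi_0\cdot(x_I-o)}R,\ \frac{(x_I-o)'}L,\ \frac{R(\phi(x_I)-\xi_0\cdot x_I-b)}{L^2}\Big),\qquad
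P_I:=\{0\}\cup\{g(x_I-y_i)\mid i\in I\}.
\]
The points $X_I$ are distinct. They and the sets $P_I$ are uniformly bounded, by \eqref{e:bundle}, \eqref{e:spread} and \eqref{e:unit}.

Take two labels $I$ and $\bar I$. Let $z:=x_{\bar I}-x_I$, $t:=\phi(x_{\bar I})-\phi(x_I)$, and $s:=\xi_0\cdot z$. Let $w:=x_I-y_i$ for some $i\in I$. By \eqref{e:ray}, $\|w\|+t=\phi(x_{\bar I})-\phi(y_i)$, so the hypotheses of Theorem~\ref{t:key} hold. That theorem and \eqref{e:axis} give
\begin{align*}
L^2\,g(w)\cdot(X_{\bar I}-X_I)&=\|w\|\,t-J(w)\cdot z\lesssim\|z\|^2-t^2\\
&\le C|z'|^2+2|s|\,|t-s|\lesssim L^2|X_{\bar I}-X_I|^2.
\end{align*}
This is \eqref{e:semiconvex}, with all $u_I=0$.

Apply Theorem~\ref{t:cover} with $m=d+1$ and $\tau:=v/(RL^{d-1})$, noting that $v\lesssim\tau\le1$. Each bundle yields $O(1/\tau)$ groups and exceptions. The whole class therefore yields $O(1/v)$ of each.

\smallskip\noindent\emph{Step 4: the test sets.}
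Let $(X_*,E)$ be the pair of a group. Let $x_*\in\R^d$ be the point for which $(\xi_0\cdot(x_*-o)/R,\ (x_*-o)'/L)$ equals the first $d$ coordinates of $X_*$. All targets of the group lie in
\begin{equation}\label{e:test}
x_*+\Tube(\delta)-g^{-1}(E).
\end{equation}
This set is determined by $(R,L,\omega_0,o)$ and $(X_*,E)$, so it belongs to a fixed list of at most $N^C$ sets. Put those of volume at most $Cv$ in the test family. Since $RL^{d-1}\vol E\lesssim v$ and $0\in E$, it remains only to find the vector $T$ required by Theorem~\ref{t:volume}.

By \eqref{e:axis} and $L\lesssim R$, there is a constant $C_1$ such that
\begin{equation}\label{e:inner}
\mathcal C\supseteq\big\{(\gamma_1,\gamma_2,\gamma_3)\in\R\times V\times\R\ \big|\ \gamma_3\ge0,\ \ C_1(\gamma_1^2+|\gamma_2|^2)\le2\gamma_1\gamma_3\big\}.
\end{equation}
Take any label of the group, and let $j$ attain the maximum that defines its width. From $\ell>L/2$ one has $|\omega_j-\omega|>L/(4R)$. Since $\epsilon\le1/8$, it follows that $|\omega_j-\omega_0|\ge\frac12|\omega_j-\omega|$. By \eqref{e:unit}, the bounded vector $g(\rho_j\omega_j)$ therefore has first coordinate $\gtrsim1$. Its last coordinate is nonnegative.

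For $0<\theta\le\frac12$, consider the point
\[
T_0:=(1-\theta)\,(0,0,\rho/R)+\theta\,g(\rho_j\omega_j).
\]
At $T_0$ one has $\gamma_3\ge\frac12$, $\gamma_1\gamma_3\gtrsim\theta$, and $\gamma_1^2+|\gamma_2|^2\lesssim\theta^2$. Fix $\theta$ small. Then \eqref{e:inner} gives $\B(T_0,2c_0)\subseteq\mathcal C$, with a constant $c_0>0$ independent of $\epsilon$.

By \eqref{e:bundle}, $g(\rho\omega)$ is within $O(\epsilon)$ of $(0,0,\rho/R)$. Choose $\epsilon$ so that this distance is at most $c_0$. Then $T:=(1-\theta)g(\rho\omega)+\theta g(\rho_j\omega_j)$ is bounded, lies in $E$ by convexity, and satisfies $\B(T,c_0)\subseteq\mathcal C$. By Theorem~\ref{t:volume}, the set \eqref{e:test} has volume $O(v)$.

Summing over the classes gives $O(v^{-1}\log^2N)=O(N\log N)$ test sets and exceptions.
\end{proof}

\subsection{Counting the faces}\label{s:count}
\begin{corollary}\label{c:size}
Let the targets be $\kappa$-random, let $N=\kappa n$, and fix $\lambda\ge1$. Each of the following holds with probability at least $1-N^{-\lambda}$.
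\begin{enumerate}
\item For a regular cost, $\size(a)\lesssim N\log^dN$. For a round norm, $\size(a)\lesssim N\log^{d+2}N$. These bounds hold for every $a$ if the cost is tame, and for Lebesgue-almost every $a$ in general.
\item For the squared Euclidean cost, $\size(a)\lesssim N\log^{\lceil d/2\rceil-1}N$ for every $a$, even if $A$ is replaced by $\R^d$. The same bound holds for the number of simplices in every regular triangulation of the targets.
\item For the $p$-norm with $1<p<\infty$, $\size(a)\lesssim N\log^{d+2}N$ for every $a$, provided that either $p=2$ or $A-Y$ meets no coordinate hyperplane.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $G$ be one of the subsets in Theorem~\ref{t:main}, with $k\lesssim\log N$ elements. It suffices to count the labels contained in $G$.

(1) Such a label has the form $\{i\in G\mid a_i-c(x,y_i)=t\}$ for some $(x,t)\in\R^{d+1}$. If $c$ is tame, there are $O(k^{d+1})$ of these sets. In general, if $d+2$ given regions meet, their shifts lie in the image of the Lipschitz map $(x,t)\mapsto(t+c(x,y_i))_i$. That image is a null subset of $\R^{d+2}$. So for almost every $a$ all labels have at most $d+1$ elements, and again $G$ contains $O(k^{d+1})$ of them.

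(2) After a change of shifts, the cost may be replaced by $-x\cdot y$. Multiplying $a$ by a positive number then dilates the diagram. Hence one may assume that every face meets the unit ball, and take that ball as $A$. A label contained in $G$ is the set of tight constraints on a face of the polyhedron $\{(x,t)\mid t\ge a_i+x\cdot y_i\ \forall\,i\in G\}$. By the upper bound theorem, this polyhedron has $O(k^{\lceil d/2\rceil})$ faces; see~\cite{Aurenhammer}. The simplices of the regular triangulation with heights $-a_i$ correspond to the labels.

(3) The Euclidean norm is round and tame. In the other case, compactness gives $\epsilon>0$ such that $|z_j|\ge\epsilon\|z\|_p$ for all $z\in A-Y$ and all $j$. Choose an even $C^2$ function $f$ with $f''>0$ and $f(t)=|t|^p$ for $|t|\ge\epsilon$. Then $f(0)<\epsilon^p\le1/d$, and $\{z\mid\sum_jf(z_j)\le1\}$ is a symmetric convex body with a positively curved $C^2$ boundary. Its norm is round and agrees with the $p$-norm on $A-Y$. The cost is therefore both round and tame, and (1) applies.
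\end{proof}

\section{Conclusions}
For random targets, semi-discrete transport partitions have near-linear size in every fixed dimension, for a large class of costs that includes the Euclidean distance and its square. One high-probability event covers every source, every choice of masses, and every set of shifts that an algorithm may visit. Up to logarithms, the bound is linear in the density bound $\kappa$, so it also applies to randomly perturbed worst-case targets. In three dimensions, it shows that every regular triangulation of a random point set has $O(n\log n)$ simplices.

For the $p$-norms with $1<p<\infty$ and $d\ge3$, Theorem~\ref{t:lower} and Corollary~\ref{c:size} show that the near-linear bound holds without restriction exactly when $p=2$. For other $p$, it is restored when the transport directions avoid the coordinate hyperplanes.

Three questions remain open. The logarithmic factors are not shown to be necessary. The exponent in Theorem~\ref{t:lower} is not shown to be sharp. Finally, the masses in that example depend on the sample, and it is not proved here that a fixed source with equal masses produces the same growth.

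\end{document}
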